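# The Łojasiewicz Inequality and Global Convergence of an SQP Method for Weakly Singular Hammerstein Control Problems with Irrational Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of systems of Volterra–Hammerstein equations with kernel $k_0+k_1(t-s)^{-\alpha}$, analytic data, one box-constrained control and a positive quadratic control cost. For irrational $\alpha\in(0,1)$ we prove a Łojasiewicz inequality at every stationary control, without a second order condition or an assumption on the active set. Consequently, a regularized SQP method converges from every admissible starting control, in the maximum norm and with an algebraic rate. For every rational $\alpha\in(0,1)$ the inequality fails for a convex problem with polynomial data.

**AMS subject classification.** 49M15, 49K21, 45D05, 03C64.

**Keywords.** Sequential quadratic programming, weakly singular integral equations, control constraints, Łojasiewicz inequality, junction points, o-minimal structures.

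## 1. Introduction

ALT, SONTAG and TRÖLTZSCH [2] proved local quadratic convergence of the SQP method for control-constrained problems governed by a weakly singular Hammerstein equation. The theory was carried over to semilinear parabolic equations, see TRÖLTZSCH [17]. More recently, CASAS and MATEOS [6] obtained quadratic convergence under a no-gap second order condition and strict complementarity. These results are local, and each assumes a second order sufficient condition at the unknown solution. Without such a condition, the usual globalization arguments show only that accumulation points are stationary.

In finite dimensions, analyticity can replace second order conditions. The Łojasiewicz inequality forces the whole sequence of iterates to converge and yields a rate. We refer to ABSIL, MAHONY and ANDREWS [1], ATTOUCH and BOLTE [3] and, for SQP methods, BOLTE and PAUWELS [5]. SIMON [15] extended the inequality to analytic functionals with Fredholm Hessian, and COLOMBO, SPOLAOR and VELICHKOV [7] proved constrained versions for obstacle-type energies. We know of no corresponding theorem for control-constrained weakly singular equations.

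The difficulty lies in the junction points, where the control meets a bound. For ordinary differential equations, bounds on the number of switchings go back to SUSSMANN [16], and trajectories depend analytically on the switching times. A weakly singular kernel creates fractional singularities on both sides of every junction. Under perturbation, junctions appear and collide at many different scales, and analytic dependence is lost.

In this paper we show that the outcome depends on the arithmetic of the exponent $\alpha$. We consider the problem of [2] with a vector-valued state, analytic data and a kernel of Abel type.

- For irrational $\alpha$, the Łojasiewicz inequality holds at every stationary control (Theorem 4.4). A regularized SQP method then converges from every admissible starting control (Theorem 5.2).
- For every rational $\alpha$, including the exponent $1/2$ of heat conduction, there is a convex problem for which the inequality fails (Theorem 6.1).

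The proof has two parts. Section 3 bounds the number of junctions uniformly in analytic families, for every $\alpha$. Section 4 continues the solution, as a function of its junctions, along spiralling contours. For irrational $\alpha$ no logarithms arise when junctions collide, and the solution is definable in the o-minimal structure of KAISER, ROLIN and SPEISSEGGER [12]. Irrationality plays a similar role for conformal maps at corners, see LEHMAN [14] and KAISER [11]. We also use the quasianalyticity principle of ILYASHENKO [10] and a variant of the similarity principle, see VEKUA [18].

The Łojasiewicz exponent is not explicit. We do not decide whether the iterates always converge when $\alpha$ is rational.

## 2. The Optimal Control Problem

We consider

$$
\text{(P)}\qquad \text{Minimize } J(u)=\int_0^T\varphi(t,x(t),u(t))\,dt
$$

subject to $x\in C([0,T];\mathbb R^d)$, $u\in U^{\rm ad}=\{u\in L_\infty(0,T):|u|\le1\}$ and

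$$
x(t)=\int_0^t k(t,s)\,b(s,x(s),u(s))\,ds. \tag{2.1}
$$

A function is called analytic on a closed set if it is real analytic in a neighbourhood of that set. We assume throughout:

**(A1)** $\varphi=\varphi_1(t,x)+\varphi_2(t,x)u+\lambda u^2$ and $b=b_1(t,x)+b_2(t,x)u$, where $\lambda>0$ and $\varphi_i,b_i$ are analytic on $[0,T]\times\mathbb R^d$.

**(A2)** $k(t,s)=k_0(t,s)+k_1(t,s)(t-s)^{-\alpha}$, where $0<\alpha<1$ and the matrices $k_0,k_1$ are analytic on $[0,T]^2$.

**(A3)** Equation (2.1) has a solution $x_u$ for every $u\in U^{\rm ad}$, and these solutions are uniformly bounded.

Assumption (A3) holds, for instance, if $b$ grows at most linearly in $x$.

We put $\gamma=1-\alpha$ and fix a finite $p>\max(2,1/\gamma)$. We write $\|\cdot\|_q$ for the norm of $L_q$, $(\cdot,\cdot)$ for the inner product of $L_2$, and $P$ for the projection of $\mathbb R$ onto $[-1,1]$. The letter $C$ denotes a generic constant. Let $K$ be the integral operator in (2.1). The adjoint state and the switching function of $u$ are given by

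$$
y_u=K^*(\varphi_x+b_x^\top y_u),\qquad \sigma_u=-\frac1{2\lambda}(\varphi_2+b_2^\top y_u),
$$

with all coefficients evaluated at $(t,x_u,u)$.

**Lemma 2.1** *The set $\{\sigma_u:u\in U^{\rm ad}\}$ is relatively compact in $C[0,T]$. The map $u\mapsto\sigma_u$ is continuously differentiable from an $L_p$-neighbourhood of $U^{\rm ad}$ to $C[0,T]$, and*

$$
J'(u)=2\lambda(u-\sigma_u),\qquad J''(u)=2\lambda(I-\sigma_u').
$$

*The operator $\sigma'_u$ is compact and self-adjoint in $L_2$. In each of the operator norms $L_2\to L_2$ and $L_p\to L_\infty$,*

$$
\|\sigma_u'\|\le C,\qquad \|\sigma_u'-\sigma_v'\|\le C\|u-v\|_p\qquad(u,v\in U^{\rm ad}).
$$

The proof is given in the Appendix. For $u\in U^{\rm ad}$ let

$$
\partial J(u)=\{\xi\in L_2:(J'(u)-\xi,v-u)\ge0\ \ \forall v\in U^{\rm ad}\},\qquad |\partial J|(u)=\inf_{\xi\in\partial J(u)}\|\xi\|_2 .
$$

A control $u^*$ is *stationary* if $0\in\partial J(u^*)$, that is, $u^*=P(\sigma_{u^*})$. The *Łojasiewicz inequality* at $u^*$ states that, for some $\theta\in(\frac12,1)$ and $C>0$,

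$$
\text{(L)}\qquad |J(u)-J(u^*)|^\theta\le C\,|\partial J|(u)\quad\text{for all }u\in U^{\rm ad}\text{ in an }L_2\text{-neighbourhood of }u^* .
$$

The optimality system of (P), and the perturbations of it that we need, have the form

$$
z(t)=a(t,c)+\int_0^T\kappa(t,s)F(s,z(s),u(s))\,ds,\qquad u=P(\sigma),\quad\sigma(t)=S(t,z(t)). \tag{2.2}
$$

Here $z$ is continuous and vector-valued, $S$ is scalar, and $c$ is a finite-dimensional parameter. The functions $a,F,S$ are analytic for $t\in[0,T]$ and all real values of the other arguments. The kernel is

$$
\kappa(t,s)=\kappa^\pm(t,s)=A^\pm(t,s)+B^\pm(t,s)\,(\pm(t-s))^{-\alpha}\qquad\text{for }\pm(t-s)>0,
$$

with $A^\pm,B^\pm$ analytic on $[0,T]^2$. The integral operator $\mathcal K$ with this kernel maps $L_\infty$ into $C^{0,\gamma}$, so solutions with bounded $(c,z)$ are equicontinuous.

The three *branches* of (2.2) are $F(t,z,-1)$, $F(t,z,S(t,z))$ and $F(t,z,1)$. They apply where $\sigma\le-1$, $|\sigma|\le1$ and $\sigma\ge1$, respectively. The four *basic operators* have the kernels $1$ and $|t-s|^{-\alpha}$, restricted to $s<t$ or to $s>t$.

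Near a given solution $(c^*,z^*)$, system (2.2) can be turned into a contraction. Choose a compact interval $\Lambda$ which contains $[0,T]$ in its interior and on which the data are analytic. Choose a cube $Z$ containing the range of $z^*$. Take $\varrho\in(0,1)$ and $M\ge1$ such that the branches are holomorphic, bounded by $M$ and Lipschitz with constant $M$ in the complex $2\varrho$-neighbourhood of $\Lambda\times Z$. Since $t\mapsto\kappa(t,\cdot)$ is continuous in $L_1$, there is a polynomial $\kappa_0$ with

$$
\sup_{t\in\Lambda}\int_\Lambda|\kappa(t,s)-\kappa_0(t,s)|\,ds\le\frac{\varrho}{8M}. \tag{2.3}
$$

The integral against $\kappa_0$ is a polynomial in $t$, determined by finitely many *moments* $\int_0^Ts^jF\,ds$. We regard these moments as additional parameters, move the polynomial into $a$, and replace $\kappa$ by $\kappa-\kappa_0$. The result is the *reduced system*, for which we keep the notation of (2.2).

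For $c$ near $c^*$ the reduced system has exactly one solution $z_c$ with $\|z_c-a(\cdot,c)\|_\infty\le\varrho/2$, and $z_c$ is continuous in $c$. The solutions of the original system near $(c^*,z^*)$ are those $z_c$ whose moments equal the additional parameters.

## 3. A uniform bound for the number of junctions

In this section $\alpha\in(0,1)$ is arbitrary.

**Theorem 3.1** *For every $R$ there is an integer $n$ with the following property. If $(c,z)$ solves (2.2) and $|c|+\|z\|_\infty\le R$, then $\sigma\equiv1$, or $\sigma\equiv-1$, or $|\sigma|=1$ at no more than $n$ points of $[0,T]$.*

By symmetry it suffices to count the zeros of $w=\sigma-1$, and to treat the endpoint $0$ rather than $T$. Until the proof of the theorem, constants depend only on $\kappa,F,S$, on a bound for $z$, and on a bound for $a$ in a fixed complex neighbourhood of $[0,T]$.

Let $\mathbb H=\{\operatorname{Re}\eta>0\}$, $\beta=3/\gamma$, $0<r\le1$ and

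$$
\chi(\eta)=r\,e^{-\eta}(1+\eta)^{-\beta}. \tag{3.1}
$$

This function maps $(0,\infty)$ onto $(0,r)$.

**Lemma 3.2** *(i) Let $\eta\in\mathbb H$. Then $|\chi|$ decreases strictly along the path formed by the segment $[0,\eta]$ and the ray $\eta+[0,\infty)$. The image $\mathcal C$ of this path satisfies, uniformly in $\eta$,*

$$
\sup_{\zeta\in\mathbb C}\int_{\mathcal C}|\zeta-\zeta'|^{-\alpha}|d\zeta'|\le Cr^\gamma .
$$

*(ii) If $h\in H^\infty(\mathbb H)$ and $h(\eta)=O(e^{-N\eta})$ on the positive axis, then $|h(\eta)|\le\|h\|_\infty e^{-N\operatorname{Re}\eta}$ on $\mathbb H$.*

*Proof.* (i) Monotonicity is clear from (3.1). Both $\chi'/\chi$ and $\chi''/\chi'$ are bounded on $\mathbb H$. Cut each leg of the path into pieces of a fixed length, so small that the tangent of the image turns by less than $\pi/4$ on each piece. The image of the $j$-th piece is a Lipschitz graph of length at most $Crj^{-\beta}$. It contributes at most $Cr^\gamma j^{-3}$.

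(ii) Apply the Phragmén–Lindelöf principle to $e^{N\eta}h$, first in the two quadrants and then in $\mathbb H$. □

Put $\Phi(t,z)=F(t,z,1)$. On an interval $I\subset(0,T)$, equation (2.2) reads

$$
z=a_I+\mathcal K_I\big(\Phi(\cdot,z)+e\big),\qquad e=F(\cdot,z,u)-\Phi(\cdot,z),\quad |e|\le C|w|. \tag{3.2}
$$

The operator $\mathcal K_I$ integrates over $I$, and $a_I$ contains $a$ and the rest of the integral. We use two kinds of complex domains $D$ and weights $W$.

(a) $I$ has length $2r$, and $D$ is the open disc with diameter $I$. The weight is $W=|B|$ or $W=|B|(|B_1|+\vartheta)$, $0<\vartheta\le1$. Here $B,B_1$ are finite Blaschke products of $D$ with zeros in $I$, and $B=1$ is allowed.

(b) $I=(0,r)$ is identified with the positive axis of $D=\mathbb H$ by $t=\chi(\eta)$. The weight is $W=e^{-N\eta}$, $N\ge0$.

For continuous $f$ on $I$ define

$$
[f]_W=\inf\{m:\ \exists h\in H^\infty(D),\ |h|\le m\text{ on }D,\ |f-h|\le mW\text{ on }I\}.
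$$

By Montel's theorem a finite infimum is attained, and $[\cdot]_W$ is lower semicontinuous under uniform convergence.

**Lemma 3.3** *For small $r$, $\mathcal K_I$ acts on $H^\infty(D)$ with norm at most $Cr^\gamma$, and $[\mathcal K_If]_W\le Cr^\gamma[f]_W$. The constant does not depend on $W$.*

*Proof.* For holomorphic functions we deform the path of integration. In case (a) we use the segments joining $\zeta\in D$ to the endpoints of $I$. In case (b) we use the path of Lemma 3.2. This proves the first assertion.

It remains to consider $|f|\le W$. In case (a) we may assume $W=|B|$, since $f$ can be split in the ratio $|B_1|:\vartheta$. Extend $\mathcal K_If$ to $D$ by

$$
E(\zeta)=\int_{I\cap\{s<\operatorname{Re}\zeta\}}\kappa^+(\zeta,s)f(s)\,ds+\int_{I\cap\{s>\operatorname{Re}\zeta\}}\kappa^-(\zeta,s)f(s)\,ds .
$$

The sublevel sets of the modulus of a Blaschke factor with a real zero are discs with real centres. Hence $|B(\operatorname{Re}\zeta)|\le|B(\zeta)|$. Off the real axis we obtain

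$$
\bar\partial E=\omega g,\qquad \omega=B,\quad |g|\le C|\operatorname{Im}\zeta|^{-\alpha}.
$$

In case (b) the weight increases with $t$, so the integral over $s<t$ is bounded by $Cr^\gamma W$. Extend the other integral by

$$
E(\eta)=\int_{|\chi(\eta)|}^r\kappa^-(\chi(\eta),s)f(s)\,ds .
$$

From $|\chi(\eta)|\le\chi(\operatorname{Re}\eta)$ we get $|f(|\chi(\eta)|)|\le|e^{-N\eta}|$. Off the curves on which $\chi$ is real,

$$
\bar\partial E=\omega g,\qquad\omega=e^{-N\eta},\quad |g|\le Cr^\gamma|1+\eta|^{-3}|\sin\arg\chi(\eta)|^{-\alpha}.
$$

The derivative of $-\arg\chi$ with respect to $\operatorname{Im}\eta$ lies in $[1,1+\beta]$.

Thus, in both cases, the singular factor in the bound for $g$ has integral $O(\varepsilon^{2-\alpha})$ over discs of radius $\varepsilon\le1$. The Cauchy transform

$$
G(\zeta)=\frac1\pi\int_D\frac{g(\zeta')}{\zeta-\zeta'}\,dA(\zeta')
$$

is therefore continuous and $O(r^\gamma)$. The same is true of $E$. The function $h=E-\omega G$ is holomorphic off the exceptional curves, hence on $D$ by Morera's theorem. On $I$ we have $|E-h|\le Cr^\gamma W$. □

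For $t_0\in I$, the function $a_I$ is holomorphic on $D$ and $a_I-z(t_0)=O(r^\gamma)$ there. For small $r$ the contraction principle gives a unique $z^\flat\in H^\infty(D)$ near $z(t_0)$ with

$$
z^\flat=a_I+\mathcal K_I\Phi(\cdot,z^\flat).
$$

Put $w^\flat=S(\cdot,z^\flat)-1$. Then $w^\flat-w(t_0)=O(r^\gamma)$.

**Lemma 3.4** *Fix $m_0$. If $r$ is small and $|w|\le mW$ on $I$ with $m\le m_0$, then*

$$
[z-z^\flat]_W+[w-w^\flat]_W\le Cr^\gamma m .
$$

*Proof.* If $[f]_W$ is small and $h$ realizes it, then $\Phi(\cdot,z^\flat+h)-\Phi(\cdot,z^\flat)$ can serve as holomorphic part, and

$$
[\Phi(\cdot,z^\flat+f)-\Phi(\cdot,z^\flat)]_W\le C[f]_W .
$$

The same estimate holds for $S$. By Lemma 3.3, the iterates

$$
f_0=0,\qquad f_{j+1}=\mathcal K_I\big(\Phi(\cdot,z^\flat+f_j)-\Phi(\cdot,z^\flat)+e\big)
$$

satisfy $[f_j]_W\le Cr^\gamma m$. The iteration is a contraction in the maximum norm on $I$, with limit $z-z^\flat$. Lower semicontinuity completes the proof. □

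**Lemma 3.5** *(i) In case (a), let $r$ be small and let $B$ have simple zeros, all of which are zeros of $w$. Then*

$$
|w|\le6\|w^\flat\|_{H^\infty(D)}\,|B|\quad\text{on }I. \tag{3.3}
$$

*If $w$ has $n$ zeros in the middle third of $I$, then $|w|\le6(3/5)^n\|w^\flat\|_{H^\infty(D)}$ on that third.*

*(ii) If $w(t)=O(t^N)$ as $t\downarrow0$ for every $N$, then $w$ vanishes near $0$.*

*Proof.* (i) Let $m=6\|w^\flat\|_{H^\infty(D)}$. Lemma 3.4 with $W=1$ gives (3.3) for $B=1$. Suppose (3.3) holds for $B$, and let $B_1$ be the Blaschke factor of a further zero $t_1$. Put $W_\vartheta=|B|(|B_1|+\vartheta)$. Then $|w|\le mW_1$.

Assume $|w|\le mW_{2\vartheta}$. Since $W_{2\vartheta}\le2W_\vartheta$, Lemma 3.4 gives $[w]_{W_\vartheta}\le m/3$. The corresponding $h$ vanishes at the zeros of $B$. So $h=Bh_1$, with $|h_1|\le m/3$ and $|h_1(t_1)|\le m\vartheta/3$. The Schwarz lemma yields

$$
|h_1|\le\tfrac m3(\vartheta+2|B_1|),
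$$

and therefore $|w|\le mW_\vartheta$. Letting $\vartheta=2^{-j}\to0$ proves (3.3) for $BB_1$. On the middle third, each factor with its zero there has modulus at most $3/5$.

(ii) In case (b), $m(N)=\sup_I|w|e^{N\eta}$ is finite and continuous in $N$, and $m(0)\le1/2$ for small $r$. Suppose $m(N)\le1$. Since $w^\flat=O(r^\gamma)$, Lemma 3.4 gives $[w]_W\le Cr^\gamma$. The corresponding $h$ is $O(e^{-N\eta})$ on the positive axis, so Lemma 3.2(ii) gives $m(N)\le2Cr^\gamma\le1/2$. By continuity $m(N)\le1/2$ for all $N$, and $w=0$ on $I$. □

**Lemma 3.6** *For every $N\ge0$ there are $n(N)\ge1$ and $C_N$ such that, if $w$ has at least $n(N)$ zeros in $(0,\delta]$, then $|w(t)|\le C_N(t+\delta)^N$ on $(0,T)$.*

*Proof.* The case $N=0$ is trivial. We pass from $N$ to some $N'\in(N+\gamma/4,N+\gamma/2)$, allowing constants to depend on $N$.

Select $n(N)+n'$ zeros in $(0,\delta']$, where $n'$ is large and $\delta'$ may be assumed small. Let $\delta$ be the $n(N)$-th of them. The induction hypothesis and Lemma 7.1 give

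$$
w=E+O\big((t+\delta)^{N+\gamma/2}\big), \tag{3.4}
$$

where $E$ is a combination, with bounded coefficients, of $1$ and finitely many fixed functions $t^\mu\log^jt$, $\mu>0$. Choose $N'$ different from all these $\mu$. Let $E_0$ consist of the terms of $E$ with exponent below $N'$, so that $E-E_0=O(|t|^{N'})$.

The function $E_0$ lies in a fixed finite-dimensional space which is invariant under dilations. It therefore suffices to find $\delta_1\in[\delta,\delta']$ such that

$$
|E_0|\le C\delta_1^{N'}\quad\text{on a subinterval of }[\delta_1/2,3\delta_1]\text{ of length at least }\delta_1/C. \tag{3.5}
$$

Indeed, equivalence of norms then gives $|E_0(t)|\le C(t+\delta_1)^{N'}$ for all $t>0$. If $n'$ is large, then either many of the intervals $[2^j\delta,2^{j+1}\delta)$ contain selected zeros, or one of them contains many.

*Case 1: many intervals contain zeros.* The function $g(L)=e^{-N'L}E_0(e^L)$ solves a fixed equation $\prod_{i=1}^l(\partial_L+\omega_i)g=0$ with $\omega_i>0$. By (3.4), $|g|\le C$ at $2^l$ points with mutual distances at least $\log2$.

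We claim that $|g|\le C$ to the right of the last point. Group the points into consecutive pairs. Cauchy's mean value theorem for $e^{\omega_1L}g$ and $e^{\omega_1L}$ gives, within each pair, a point where $|g'+\omega_1g|\le C$. These $2^{l-1}$ points again have distances at least $\log2$. By induction on $l$, $g'+\omega_1g$ is bounded to the right of them. Integration proves the claim, and (3.5) follows.

*Case 2: some $[\delta_1,2\delta_1]$ contains many zeros.* Let $D_1,z_1^\flat,w_1^\flat$ belong to $I_1=(0,3\delta_1)$ in case (a). Lemma 3.4 with $W=1$ gives $z-z_1^\flat=O(\delta_1^{N+\gamma})$ on $I_1$. So $w_1^\flat-E$ is bounded on $D_1$ and is $O(\delta_1^{N+\gamma/2})$ on $I_1$. By the two-constants theorem it is $O(\delta_1^{N'})$ within distance $\vartheta\delta_1$ of $[\delta_1,2\delta_1]$, for a small fixed $\vartheta>0$.

Choose an interval $I_2$ of length $2\vartheta\delta_1$, centred in $[\delta_1,2\delta_1]$, whose middle third $I_3$ contains $n''$ zeros. Here $n''$ is as large as we wish. On the disc $D_2$, the functions $z_1^\flat$ and $z_2^\flat$ solve the same contractive equation, with free terms differing by

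$$
\int_{I_1\setminus I_2}\kappa(\cdot,s)\big(\Phi(s,z)+e-\Phi(s,z_1^\flat)\big)\,ds=O(\delta_1^{N+\gamma}).
$$

Hence $w_2^\flat=E_0+O(\delta_1^{N'})$ on $D_2$. Lemma 3.5(i) and equivalence of norms yield

$$
\sup_{I_3}|E_0|\le C(3/5)^{n''}\sup_{I_3}|E_0|+C\delta_1^{N'}.
$$

For large $n''$ this proves (3.5). □

**Corollary 3.7** *Let solutions $z_j$ of (2.2) converge uniformly to $z$, with free terms bounded in a fixed complex neighbourhood of $[0,T]$. If the number of zeros of $w_j$, finite or not, tends to infinity, then $w\equiv0$.*

*Proof.* Along a subsequence there is a point $t_0$ such that the number of zeros in every neighbourhood of $t_0$ tends to infinity. If $t_0$ is interior, Lemma 3.5(i) shows that $w=0$ near $t_0$. If $t_0$ is an endpoint, Lemmas 3.6 and 3.5(ii) give the same conclusion. By Lemma 3.5(i), a maximal interval on which $w$ vanishes cannot end inside $(0,T)$. □

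It remains to handle sequences whose limit satisfies $w\equiv0$. We do so by dividing out their size.

*Proof of Theorem 3.1.* Otherwise there are solutions $(c_j,z_j)\to(c^*,z^*)$ with $w_j\not\equiv0$ whose numbers of zeros tend to infinity. By Corollary 3.7, $w^*\equiv0$. Pass to the reduced system at $(c^*,z^*)$.

Let $z^0(c)$ solve this system with $u$ replaced by $1$, and put $w^0(c)=S(\cdot,z^0(c))-1$. Both depend analytically on $c$ in the maximum norm. The two contraction estimates give

$$
\|z_j-z^0(c_j)\|_\infty\le C\min\big(\|w_j\|_\infty,\|w^0(c_j)\|_\infty\big). \tag{3.6}
$$

So $\|w_j\|_\infty$ and $\|w^0(c_j)\|_\infty$ are comparable.

The germs $c\mapsto w^0(c)(t)$, $t\in[0,T]$, generate a nonzero ideal, which is finitely generated. By resolution of singularities (see [4, Section 4]), a proper surjective analytic substitution makes this ideal locally principal with a monomial generator. After passing to a subsequence and substituting, we may assume

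$$
c_j\to0,\qquad w^0(c)=m(c)g(c),\qquad g(0)\not\equiv0,
$$

where $g$ is analytic in $c$, $m$ is a monomial up to sign, and $m_j=m(c_j)>0$.

We claim that $g(c)=S_1(\cdot,\psi(c))$, where $S_1$ is analytic and $\psi(c)$ is an analytic family of solutions of a system (2.2) whose nonlinearity does not involve $u$. This is true for $w^0$ in place of $g$, and the property survives division by a coordinate $c'$ of $c$. To see this, write $\psi=\bar\psi+c'\psi'$, where $\bar\psi=\psi|_{c'=0}$. For analytic $F_1$, the quotient

$$
\big(F_1(t,\bar\psi+c'\psi')-F_1(t,\bar\psi)\big)/c'
$$

is analytic in $(t,c',\bar\psi,\psi')$. Applied to the nonlinearity, this gives a system for $(c',\bar\psi,\psi')$. Applied to $S_1$, it represents the divided function. The claim follows.

By (3.6), the functions $\zeta_j=(z_j-z^0(c_j))/m_j$ are bounded. So are

$$
\frac{w_j}{m_j}=S_1(\cdot,\psi(c_j))+\frac{S(\cdot,z^0(c_j)+m_j\zeta_j)-S(\cdot,z^0(c_j))}{m_j}.
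$$

For a small fixed $\vartheta>0$ and large $j$,

$$
u_j=1+\frac{m_j}{\vartheta}\big(P(1+\vartheta w_j/m_j)-1\big).
$$

Taking the same difference quotient of $F$, we see that $(\psi(c_j),z^0(c_j),m_j,\zeta_j)$ solves a fixed system of type (2.2), with switching function $1+\vartheta w_j/m_j$. A subsequence converges uniformly, and Corollary 3.7 gives $w_j/m_j\to0$. By (3.6), $g(c_j)\to0$. This contradicts $g(0)\not\equiv0$. □

## 4. Perturbations and the Łojasiewicz inequality

In this section $\alpha$ is irrational. We put $\mathcal N=\{i+j\gamma:i,j\in\mathbb N_0\}$.

We first recall the result of [12]. A *standard quadratic domain* in the Riemann surface of the logarithm has the form

$$
\Omega=\{\varepsilon:\ 0<|\varepsilon|<C_1\exp(-C_2|\arg\varepsilon|^{1/2})\}.
$$

The classes $\mathcal Q$ of [12] consist of germs of holomorphic functions on products of copies of such a domain with a polydisc. Membership requires an asymptotic expansion in a generalized power series with *natural support*: each variable has only finitely many exponents below any given bound. The same is required of two kinds of derived functions:

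- the *truncation-divisions*, whose series arise by discarding the terms not divisible by a given monomial and dividing by that monomial;
- their *translates*, in which variables are recentred at nonzero values and treated as ordinary holomorphic variables.

The main theorem of [12] states that the real restrictions of these functions generate an o-minimal, polynomially bounded structure $\mathbb R_{\mathcal Q}$. Below, *definable* refers to this structure.

Definable sets are closed under Boolean operations and projections, and they are locally connected [8]. By KURDYKA [13] and polynomial boundedness, a definable $C^1$-function $V$ satisfies

$$
|V(c)-V(c^*)|^\theta\le C|\nabla V(c)| \tag{4.1}
$$

near any point $c^*$, for some $\theta<1$.

**Lemma 4.1** *Let $f(\eta,y)$ be bounded and holomorphic on $\mathbb H^m\times Y$ and real for real arguments, where $Y$ is a polydisc with real centre $y^*$. Put $\varepsilon_i=\chi(\eta_i)$. Suppose that $f$ is a uniform limit of bounded holomorphic functions with the following property: for each $i$ and all real values of the other variables, there is an asymptotic expansion in the powers $\varepsilon_i^\nu$, $\nu\in\mathcal N$, as $\varepsilon_i\downarrow0$. Then $f$ is a definable function of $(\varepsilon,y)$ for small positive $\varepsilon_i$ and real $y$ near $y^*$.*

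*Proof.* The map $\eta\mapsto\eta+\beta\log(1+\eta)$ is injective on $\mathbb H$, since its derivative has positive real part. Its image contains $\{\operatorname{Re}L>\beta\log(1+|\operatorname{Im}L|)\}$. So $\chi^{-1}$ is defined on a standard quadratic domain $\Omega$, and $\log|1+\eta|=o(\operatorname{Re}\eta)$ as $\varepsilon\to0$ in $\Omega$.

Let $\mathcal A$ be the space of $g\in H^\infty(\mathbb H)$ having an expansion $\sum_{\nu\in\mathcal N}g_\nu\chi^\nu$ on the positive axis. Put $R_N=g-\sum_{\nu<N}g_\nu\chi^\nu$, and let $\nu^+$ be the successor of $\nu$ in $\mathcal N$. By Lemma 3.2(ii),

$$
|R_\nu(\eta)-g_\nu\chi(\eta)^\nu|\le(\|R_\nu\|_\infty+|g_\nu|)\,e^{-\nu^+\operatorname{Re}\eta}. \tag{4.2}
$$

Evaluate this at a fixed real $\eta$ with $e^{-\nu^+\eta}\le\chi(\eta)^\nu/2$. By induction on $\nu$ we get $|g_\nu|\le C_\nu\|g\|_\infty$. Using (4.2) with $\nu\ge N$ then gives

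$$
|R_N|\le C_N\|g\|_\infty|\varepsilon|^N\quad\text{on }\Omega. \tag{4.3}
$$

In particular, $\mathcal A$ is closed in $H^\infty(\mathbb H)$.

Thus $f$ belongs to $\mathcal A$ in each variable $\eta_i$ when the other variables are real. By the Hahn–Banach theorem and the identity theorem, this remains true when they are complex. Estimate (4.3) is uniform in the other variables. So the coefficients and the quotients $R_N/\varepsilon_i^N$ are bounded and holomorphic, and they again have uniform expansions in every remaining variable.

Expanding in one variable after another gives a joint asymptotic expansion with natural support. Truncation-division in several variables is a succession of the operations $g\mapsto R_N/\varepsilon^N$ and their analogues for Taylor series in $y$. These operations and recentring preserve the uniform expansions. Hence $f$ belongs to the class $\mathcal Q$. □

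Consider now a reduced system (2.2). Fix branches $\Phi_1,\dots,\Phi_n$. For a *configuration* $\mathbf t=(t_0<\dots<t_n)$ in $[0,T]$ and $c$ near $c^*$, let $z$ be the solution, given by the contraction principle, of the *frozen system*

$$
z(t)=a(t,c)+\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\kappa(t,s)\Phi_i(s,z(s))\,ds. \tag{4.4}
$$

**Proposition 4.2** *The values $z(t_i)$ and the moments $\sum_i\int_{t_{i-1}}^{t_i}s^j\Phi_i(s,z)\,ds$ are definable functions of $(\mathbf t,c)$, for all configurations and all $c$ in a small cube around $c^*$.*

*Proof.* *Step 1: coordinates for collisions.* We use trees as in FULTON and MACPHERSON [9]. Take an ordered rooted tree with leaves $0,\dots,n$. The root carries the coordinate $t$. Every other vertex $v$ has a position $x_v$ in the coordinate of its parent. If $v$ is not a leaf, it also has a scale $\varepsilon_v>0$, and its coordinate $\zeta$ corresponds to $x_v+\varepsilon_v\zeta$ in that of its parent. This defines a polynomial map $\mathbf t(x,\varepsilon)$.

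A *base point* is a vector $x^*$ in which the positions of siblings are strictly increasing. They lie in $[0,T]$ for children of the root and in $[-\frac12,\frac12]$ otherwise.

Every sequence of configurations has a subsequence $\mathbf t(x^j,\varepsilon^j)$, for one tree, with $\varepsilon^j\to0$ and $x^j$ tending to a base point. To see this, pass to a convergent subsequence and group the points by their limits. Rescale each group of at least two points so that its extreme points become $0$ and $1/2$, and repeat.

It suffices to prove definability in the variables $(x,\varepsilon,c)$ near each $(x^*,0,c^*)$. Indeed, countably many of the resulting neighbourhoods cover all base points of all trees. If finitely many of their images did not cover all configurations, we could choose the $j$-th configuration outside the first $j$ images. This would contradict the subsequence property.

*Step 2: analytic continuation.* Fix a tree and a base point. Let $r$ be small, let $x$ be complex with $|x_v-x_v^*|<r$, and put $\varepsilon_v=\chi(\eta_v)$ with $\eta_v\in\mathbb H$.

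For each vertex that is not a leaf we construct an arc in its own coordinate, beginning with the vertices farthest from the root. The arc runs from $-1$ to $1$, or between the endpoints of $\Lambda$ in the case of the root. It visits the children in order, joining them by straight segments. It passes through $x_v$ if the child $v$ is a leaf. Otherwise it goes from $x_v-r$ to $x_v+r$ along the three curves

$$
x_v-\chi(\tau\eta_v)\ \ (\tau:0\to1),\qquad x_v+\chi(\eta_v)\Gamma_v,\qquad x_v+\chi(\tau\eta_v)\ \ (\tau:1\to0),
$$

where $\Gamma_v$ is the arc already constructed for $v$.

These arcs are simple. By Lemma 3.2(i), the two spirals are simple, and their points at equal distance from $x_v$ are opposite. They lie in the annulus $|\varepsilon_v|\le|\zeta-x_v|\le r$. The middle curve lies inside its inner circle, apart from its endpoints. The straight segments have increasing real part and avoid the open discs of radius $r$ around the non-leaf children.

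Let $\Gamma$ be the arc of the root, parametrized by assigning a fixed $\tau$-interval to each piece. Then $\Gamma(\tau)$ is holomorphic in $(x,\eta)$. For real $(x,\eta)$ it is an increasing parametrization of $\Lambda$, and it passes through the points $t_i$ at fixed values of $\tau$. For $\tau>\tau'$, the difference $\Gamma(\tau)-\Gamma(\tau')$ has no zero on the convex parameter domain. Its power $-\alpha$ therefore continues holomorphically from the real parameters.

Let $\mathcal B$ be the Banach algebra of bounded Borel functions of $(\tau,x,\eta,c)$ which are holomorphic in $(x,\eta,c)$, with $c$ in a small polydisc. By Lemma 3.2(i), together with the theorems of Fubini and Morera, integration along $\Gamma$ makes $\mathcal K$ and the basic operators bounded on $\mathcal B$. Moreover, for small $r$,

$$
\sup_\tau\int|\kappa(\Gamma(\tau),\Gamma(\tau'))|\,|d\Gamma(\tau')|\le\frac{\varrho}{4M}. \tag{4.5}
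$$

To verify (4.5), split the integral into three parts.

- The curves within the discs around the children of the root contribute $O(r^\gamma)$.
- The straight segments of the root within distance $\delta$ of $\Gamma(\tau)$ contribute $O(\delta^\gamma)$.
- On the rest, for $r\ll\delta$, the powers have their principal values, because both points move by only $O(r)$ as the parameters vary. The segments are $O(r)$-close in $C^1$ to real ones. By (2.3), this part contributes at most $\varrho/(8M)+o(1)$ as $r\to0$.

Choosing first $\delta$ and then $r$ proves (4.5). Between $t_0$ and $t_n$, the arc stays within $2r$ of $[0,T]$, and we may assume that $a(\Gamma,c)$ stays within $\varrho/4$ of $Z$. So the Picard iteration for (4.4) converges in $\mathcal B$.

*Step 3: expansions.* Let $\mathcal B_0$ be the smallest subalgebra of $\mathcal B$ which is invariant under the basic operators and contains $1$, $\Gamma$, the coordinates of $c$, and the indicator functions of the arcs between the $t_i$. The data are uniform limits of polynomials on the convex compact sets involved. Hence all Picard iterates, the solution and its moments belong to the closure of $\mathcal B_0$.

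Fix real values of all parameters except one scale $\varepsilon_v$, and let $\varepsilon_v\downarrow0$. The points $t_i$ descending from $v$ contract linearly to a fixed point. The other $t_i$ do not move and differ from that point. By Lemma 7.2, the value of any element of $\mathcal B_0$ at a point $t_i$ has an expansion in the powers $\varepsilon_v^\nu$, $\nu\in\mathcal N$. Lemma 4.1 completes the proof. □

**Theorem 4.3** *Let $\alpha$ be irrational. For a reduced system (2.2), the function $(t,c)\mapsto z_c(t)$ and each of its moments are definable, for $t\in[0,T]$ and $c$ in a small cube around $c^*$.*

*Proof.* By Theorem 3.1, every $z_c$ solves one of finitely many frozen systems, for some configuration with $t_0=0$ and $t_n=T$. The value of a frozen solution at an arbitrary time $t$ is definable by Proposition 4.2, because $t$ can be added to the configuration. A frozen solution equals $z_c$ if, for all $i$ and all $t\in(t_{i-1},t_i)$, the number $S(t,z(t))$ lies in the range where the branch $\Phi_i$ applies. This is a definable condition on $(\mathbf t,c)$. Projecting out $\mathbf t$ proves the theorem. □

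We can now prove the main result.

**Theorem 4.4** *Suppose that (A1)–(A3) hold and that $\alpha$ is irrational. Then (L) holds at every stationary control of (P). The set of stationary controls has finitely many connected components, and $J$ is constant on each of them.*

*Proof.* Let $u^*$ be stationary. Let $\Pi$ be the $L_2$-projection onto the polynomials of a degree so large that $\|\sigma'_{u^*}-\Pi\sigma'_{u^*}\Pi\|_{2\to2}\le1/4$. Put $R=2\lambda\|\sigma'_{u^*}\|_{2\to2}+1$. For $c$ in the range of $\Pi$ define

$$
J_c(u)=J(u)+\frac R2\|\Pi u-c\|_2^2 .
$$

Then $J_c''(u^*)\ge3\lambda/2$. By Lemma 2.1, $J_c''\ge\lambda$ on the intersection $U$ of $U^{\rm ad}$ with a small closed $L_2$-ball around $u^*$.

Let $u_c$ be the minimizer of $J_c$ on $U$, and put $V(c)=J_c(u_c)$. The map $c\mapsto u_c$ is Lipschitz in $L_2$, and $u_{c^*}=u^*$ for $c^*=\Pi u^*$. Hence $V$ is of class $C^1$, with

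$$
\nabla V(c)=R(c-\Pi u_c).
$$

For $c$ near $c^*$ the ball constraint is inactive. Thus $u_c$ is the only solution near $u^*$ of

$$
u=P\Big(\sigma_u-\frac R{2\lambda}(\Pi u-c)\Big).
$$

Together with the state and adjoint equations, this is a system (2.2). Its unknown $z$ consists of $x_u$, $y_u$ and constant components for $J(u)$ and for the coefficients of $\Pi u$ and $c$. Apply Theorem 4.3 to the reduced system and impose the finitely many moment equations. It follows that $V$ is definable near $c^*$. So (4.1) holds, and we may take $\theta>1/2$.

Let $u\in U^{\rm ad}$ be close to $u^*$, let $\xi\in\partial J(u)$, and put $c=\Pi u$. Then $J_c(u)=J(u)$ and $\xi\in\partial J_c(u)$. Strong convexity gives

$$
0\ge V(c)-J(u)\ge(\xi,u_c-u)+\frac\lambda2\|u_c-u\|_2^2 .
$$

Therefore

$$
|J(u)-V(c)|\le\frac{\|\xi\|_2^2}{2\lambda},\qquad|\nabla V(c)|\le R\|u-u_c\|_2\le\frac{2R}\lambda\|\xi\|_2 .
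$$

By (4.1),

$$
|J(u)-J(u^*)|\le C\big(\|\xi\|_2^2+\|\xi\|_2^{1/\theta}\big).
$$

Since $J$ is bounded on $U^{\rm ad}$, this proves (L).

By Lemma 2.1 the stationary set is compact. Near $u^*$, the map $\Pi$ takes it homeomorphically onto a neighbourhood of $c^*$ in the definable set $\{\nabla V=0\}$, with inverse $c\mapsto u_c$. So it is locally connected and has finitely many components. By (L), $J$ is locally constant on it. □

## 5. Convergence of the SQP method

We use the quadratic subproblem of [2] with a proximal term. As in [6], the state and the adjoint state are recomputed from the current control. Fix any $\delta_0>0$.

**(SQP):** *Choose $u_0\in U^{\rm ad}$. Given $u_n$, let $\bar\mu\ge0$ be the least number with $J''(u_n)+\bar\mu\ge\delta_0$ on $L_2$. For $\mu=\bar\mu+(2^j-1)\delta_0$, $j=0,1,\dots$, solve*

$$
(J'(u_n),v)+\tfrac12\big((J''(u_n)+\mu)v,v\big)=\min!\qquad\text{subject to }u_n+v\in U^{\rm ad},
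$$

*until*

$$
J(u_n+v)\le J(u_n)-\tfrac{\delta_0}4\|v\|_2^2. \tag{5.1}
$$

*Denote the accepted values by $\mu_n,v_n$, and set $u_{n+1}=u_n+v_n$.* ◇

The next lemma holds for every $\alpha$. Its second part follows the argument of [3].

**Lemma 5.1** *(i) The method is well defined, the $\mu_n$ are uniformly bounded, and $|\partial J|(u_{n+1})\le C\|v_n\|_2$. The sequence $(u_n)$ is relatively compact in $L_2$, and its accumulation points are stationary.*

*(ii) Let (L) hold at $u^*$, and let $e_n=J(u_n)-J(u^*)\ge0$ for all $n$. If $u_j$ is sufficiently close to $u^*$ in $L_2$, then*

$$
\sum_{n\ge j}\|v_n\|_2\le Ce_j^{1-\theta}. \tag{5.2}
$$

*Proof.* (i) A trial step satisfies $(J'(u_n),v)+((J''(u_n)+\mu)v,v)\le0$. Taylor's formula and Lemma 2.1 give

$$
J(u_n+v)-J(u_n)\le\Big(-\frac{\delta_0+\mu}2+C\|v\|_p\Big)\|v\|_2^2. \tag{5.3}
$$

Since $|v|\le2$, all sufficiently large $\mu$ are accepted. Next,

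$$
\xi_n=J'(u_{n+1})-J'(u_n)-(J''(u_n)+\mu_n)v_n\in\partial J(u_{n+1}),\qquad\|\xi_n\|_2\le C\|v_n\|_2 .
$$

By (5.1), $v_n\to0$ in $L_2$. The remaining assertions follow from Lemma 2.1 and the identity $u_{n+1}=P(\sigma_{u_{n+1}}+\xi_n/(2\lambda))$.

(ii) Let $n>j$, and suppose that $u_n$ lies in the neighbourhood in (L). By (5.1), concavity and (L),

$$
\|v_n\|_2^2\le Ce_n^\theta\big(e_n^{1-\theta}-e_{n+1}^{1-\theta}\big)\le C\|v_{n-1}\|_2\big(e_n^{1-\theta}-e_{n+1}^{1-\theta}\big).
$$

Hence $2\|v_n\|_2\le\|v_{n-1}\|_2+C(e_n^{1-\theta}-e_{n+1}^{1-\theta})$. Summing and using $\|v_j\|_2\le Ce_j^{1/2}$, we obtain (5.2) for the partial sums. For $u_j$ close to $u^*$, this bound also shows inductively that the iterates never leave the neighbourhood. □

**Theorem 5.2** *Suppose that (A1)–(A3) hold and that $\alpha$ is irrational. For every $u_0\in U^{\rm ad}$, the sequence generated by (SQP) converges to a stationary control $u^*$. There are $C,\nu>0$, depending on the sequence, such that*

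$$
\|u_n-u^*\|_\infty\le Cn^{-\nu}\qquad(n\ge1).
$$

*If in addition $J''(u^*)\ge\delta$ on $L_2$ for some $\delta>\delta_0$, then for large $n$ we have $\mu_n=0$ and*

$$
\|u_{n+1}-u^*\|_\infty\le C\|u_n-u^*\|_p^2 .
$$

*Proof.* Let $u^*$ be an accumulation point. Then $e_n\downarrow0$. By Theorem 4.4 and Lemma 5.1, the whole sequence converges to $u^*$ in $L_2$, and $\|u_n-u^*\|_2\le Ce_n^{1-\theta}$ for large $n$.

If some $e_n$ vanishes, the sequence is eventually constant. Otherwise, (5.1) and (L) give $e_{n+1}^{2\theta}\le C(e_n-e_{n+1})$. Distinguishing the cases $e_{n+1}\ge e_n/2$ and $e_{n+1}<e_n/2$, we find $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge1/C$. Hence

$$
\|u_n-u^*\|_2\le Cn^{-(1-\theta)/(2\theta-1)}.
$$

The controls are bounded, so the rate in $L_p$ is algebraic too. The optimality conditions read

$$
u_{n+1}=P\Big(\frac{\mu_nu_n+2\lambda(\sigma_{u_n}+\sigma'_{u_n}v_n)}{\mu_n+2\lambda}\Big),\qquad u^*=P\Big(\frac{\mu_nu^*+2\lambda\sigma_{u^*}}{\mu_n+2\lambda}\Big).
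$$

With $q=\sup_n\mu_n/(\mu_n+2\lambda)<1$ we obtain

$$
\|u_{n+1}-u^*\|_\infty\le q\|u_n-u^*\|_\infty+C\big(\|u_n-u^*\|_p+\|v_n\|_p\big).
$$

This proves the first assertion.

Under the additional assumption, $\bar\mu=0$ for large $n$. Let $v$ be the trial step for $\mu=0$, and put

$$
h=u_n+v-u^*,\qquad \rho=\sigma_{u_n}+\sigma'_{u_n}(u^*-u_n)-\sigma_{u^*}.
$$

By Lemma 2.1, $\|\rho\|_\infty\le C\|u_n-u^*\|_p^2$. Adding the two variational inequalities gives $\delta_0\|h\|_2^2\le2\lambda(\rho,h)$. The projection formulas and interpolation give

$$
\|h\|_\infty\le C\|h\|_p+\|\rho\|_\infty\le\tfrac12\|h\|_\infty+C\|h\|_2+\|\rho\|_\infty .
$$

So $\|h\|_\infty\le C\|u_n-u^*\|_p^2$. In particular $v\to0$, and by (5.3) this step is accepted for large $n$. □

**Corollary 5.3** *Let $\mathcal M$ be the set of global solutions of (P), and let $u^*\in\mathcal M$. If (L) holds at $u^*$, in particular if $\alpha$ is irrational, then*

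$$
\operatorname{dist}_{L_2}(u,\mathcal M)\le C\big(J(u)-J(u^*)\big)^{1-\theta} \tag{5.4}
$$

*for all $u\in U^{\rm ad}$ near $u^*$.*

*Proof.* Start (SQP) at $u$. By Lemma 5.1, the iterates converge to a stationary control whose distance from $u$ is bounded by the right hand side of (5.4). By (L), this limit has the value $J(u^*)$. □

## 6. Rational exponents

The assumption on $\alpha$ in Theorem 4.4 cannot be weakened as far as (L) is concerned.

**Theorem 6.1** *For every rational $\alpha\in(0,1)$ there is a problem (P) satisfying (A1)–(A3), with $d=3$, polynomial data and convex $J$, which has a global solution at which (5.4) and (L) fail for every $\theta<1$.*

*Proof.* Let $T=1$ and $\gamma=m/q$ with integers $0<m<q$. Let $K_\alpha$ be the Volterra operator with kernel $(t-s)^{-\alpha}$. Write $(1-x)^{-\alpha}=\sum_l\alpha_lx^l$, so that $0<\alpha_l\le C(1+l)^{\alpha-1}$. Termwise integration gives

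$$
K_\alpha^*(s^{m-\gamma})(t)=\alpha_mt^m\log\frac1t+\sum_{l\ne m}\alpha_l\frac{t^l-t^m}{m-l}.
$$

With the polynomial $Q(t)=\sum_{l<m}\alpha_lt^l/(m-l)$ we therefore have

$$
\ell:=K_\alpha^*(s^{m-\gamma})-Q=\alpha_mt^m\log\frac1t+O(t^m)\quad\text{on }(0,1]. \tag{6.1}
$$

Put $u^*=1-t^m$, and abbreviate $v=u-u^*$ and $f=x_1^{q-1}x_2-Qv$. Consider

$$
x_1=K_\alpha\gamma,\qquad x_2=K_\alpha v,\qquad x_3(t)=\int_0^tf\,ds,\qquad \varphi=v^2-\frac{2x_3f}{\|\ell\|_2^2}.
$$

The state system is triangular, and (A1)–(A3) hold with $\lambda=1$. Since $x_1=t^\gamma$, we have $x_3(1)=(\ell,v)$. Hence

$$
J(u)=\|v\|_2^2-\frac{(\ell,v)^2}{\|\ell\|_2^2}=\operatorname{dist}_{L_2}(v,\mathbb R\ell)^2 .
$$

So $J$ is convex and $u^*$ is a global solution. By (6.1),

$$
u^*+c\ell-1=t^m\Big(c\,\alpha_m\log\frac1t-1+O(c)\Big).
$$

For every $c>0$ this is positive near $t=0$. Thus $\mathcal M\subset u^*+(-\infty,0]\,\ell$. For small $c>0$, however, $u^*+c\ell$ violates the bounds only where $t\le Ce^{-1/(\alpha_mc)}$. The admissible controls $u_c=P(u^*+c\ell)$ therefore tend to $u^*$ and satisfy

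$$
J(u_c)\le Ce^{-1/(\alpha_mc)},\qquad\operatorname{dist}_{L_2}(u_c,\mathcal M)\ge\tfrac c2\|\ell\|_2 .
$$

This contradicts (5.4) for every $\theta<1$. By Corollary 5.3, (L) fails as well. □

**Remarks:**

1. By (5.1), the first $n$ steps from $u_c$ have total length at most $(4nJ(u_c)/\delta_0)^{1/2}$. So (SQP) needs at least $c^2e^{1/(\alpha_mc)}/C$ steps to halve the distance to $\mathcal M$. ◇

2. For $\alpha=1/2$ we have $K_\alpha^2f=\pi\int_0^tf\,ds$. The example can then be written with four states and the Abel kernel alone. Up to a constant, this is the boundary kernel of the heat equation on a half-line. ◇

## 7. Appendix

*Proof of Lemma 2.1.* By (A3) and the singular Gronwall inequality, $x_u$ and $y_u$ are uniformly bounded, hence uniformly Hölder continuous. The operators $K,K^*$ map $L_p$ into $C$, and both equations are affine in $u$. Differentiability follows from the implicit function theorem, and $x_u,y_u$ are Lipschitz from $U^{\rm ad}\subset L_p$ to $C$.

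For an integral operator $G$ put $|||G|||=\sup|t-s|^\alpha|G(t,s)|$. This quantity dominates both operator norms in the lemma, and $G$ is compact in $L_2$ if it is finite. One of $|t-\tau|$ and $|\tau-s|$ is at least $|t-s|/2$. Hölder's inequality therefore gives

$$
|||G_1fG_2|||\le C\|f\|_p\,|||G_1|||\,|||G_2||| \tag{7.1}
$$

for every multiplier $f$.

The Volterra series for $G_u=(I-Kb_x)^{-1}K$ yields $|||G_u|||\le C$. The resolvent identity and (7.1) yield $|||G_u-G_v|||\le C\|u-v\|_p$. With $H=\varphi+y_u^\top b$, differentiation gives $J'(u)=H_u$ and

$$
J''(u)=2\lambda I+H_{ux}G_ub_2+(H_{ux}G_ub_2)^*+b_2^\top G_u^*H_{xx}G_ub_2 .
$$

All coefficients are bounded. As functions of $u\in L_p$, the coefficients $H_{ux}$ and $b_2$ are Lipschitz into $L_\infty$, and $H_{xx}$ is Lipschitz into $L_p$. The assertions follow from (7.1). □

**Lemma 7.1** *In the setting of Section 3, let $|w(t)|\le C_0(t+\delta)^N$ on $(0,T)$, with $0<\delta\le T$. Then*

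$$
w=E+O\big((t+\delta)^{N+\gamma/2}\big),
$$

*where $E$ is a real linear combination of $1$ and finitely many functions $t^\mu\log^jt$, $\mu>0$. These functions, and the bounds for the coefficients and the remainder, do not depend on $\delta$ or on the particular solution.*

*Proof.* Write $f\in\mathcal E(\nu)$ if $f$ has such a representation with remainder $O((t+\delta)^\nu)$. By Taylor's formula, smooth functions of $(t,f)$ preserve $\mathcal E(\nu)$. We claim that $\mathcal K$ maps $\mathcal E(\nu)$ into $\mathcal E(\nu')$, where $\nu'=\nu+\gamma/2$.

Expanding $A^\pm,B^\pm$ in $t$ reduces the claim to the basic operators, and the kernel $1$ is immediate. We may assume $t+\delta<T/4$. For $s>2t$ we use

$$
(s-t)^{-\alpha}=\sum_l\alpha_lt^ls^{-\alpha-l}.
$$

Let $f=s^\mu\log^js$. By scaling, the integrals over $(0,t)$ and $(t,2t)$ are $t^{\mu+\gamma}$ times polynomials in $\log t$. Termwise integration over $(2t,T)$ gives another such term and a convergent power series in $t$.

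Let $f=O((s+\delta)^\nu)$. The integral over $(0,2(t+\delta))$ is $O((t+\delta)^{\nu+\gamma})$. On the remaining interval, the terms with $l\ge\nu'$ are together bounded by $C(t/s)^{\nu'}s^{\nu-\alpha}$, whose integral is $O(t^{\nu'})$. For $l<\nu'$, replace the lower limit by $2\delta$. The error is $O((t+\delta)^{\nu+\gamma})$, and what remains is a bounded multiple of $t^l$. This proves the claim.

Now use (3.2) with $I=(0,T)$, where $e\in\mathcal E(N)$. Starting from $z\in\mathcal E(0)$, finitely many applications of the claim give $z,w\in\mathcal E(N+\gamma/2)$. □

The last lemma is the only place where irrationality is used.

**Lemma 7.2** *Let $\alpha$ be irrational, and translate $\Lambda$ so that $0$ is an interior point. Consider finitely many points $t_i\in\Lambda$, each of which is either fixed and nonzero or a fixed multiple of $\varepsilon$. Let $f(t,\varepsilon)$ be obtained from constants, $t$ and the indicator functions of the intervals between these points by finitely many sums, products and basic operators on $\Lambda$. Then, for small $\varepsilon>0$, each $f(t_i,\varepsilon)$ is an absolutely convergent series in the powers $\varepsilon^\nu$, $\nu\in\mathcal N$.*

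*Proof.* For $\nu=i+j\gamma\in\mathcal N$ put $\langle\nu\rangle=j$. Call a pair $(\mu,\nu)\in\mathcal N^2$ *admissible* if $\langle\mu\rangle>\langle\nu\rangle$ or $\mu-\nu\in\mathbb N_0$. Sums of admissible pairs are admissible.

We show that, for some $\rho>0$ and all small $\varepsilon$, the function $f$ has the three representations

$$
\begin{aligned}
f&=\sum_{(\mu,\nu)\text{ admissible}}c^\pm_{\mu\nu}|t|^\mu(\varepsilon/|t|)^\nu&&\text{for }\varepsilon/\rho\le\pm t\le\rho,\\
f&=\sum_{\nu\in\mathcal N}f_\nu(t)\,\varepsilon^\nu&&\text{for }|t|\ge\rho,\\
f&=\sum_{\mu\in\mathcal N}g_\mu(t/\varepsilon)\,\varepsilon^\mu&&\text{for }|t|\le\varepsilon/\rho .
\end{aligned}
$$

We require that $\sum|c^\pm_{\mu\nu}|\rho^{\mu+\nu}<\infty$, that the other two series converge normally, and that only finitely many values of $\langle\cdot\rangle$ occur. Such representations persist when $\rho$ is decreased. They exist for the initial functions and are preserved by sums and products.

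Apply a basic operator with kernel $|t-s|^{\gamma-1}$. Put $\rho'=\rho/8$, and first let $\varepsilon/\rho'\le|t|\le\rho'$. A monomial $|s|^{\mu-\nu}\varepsilon^\nu$ of the first series contributes as follows.

1. On $|t|/2<|s|<2|t|$, scaling gives the pair $(\mu+\gamma,\nu)$, with a factor at most $C2^{\mu+\nu}$.

2. On $\varepsilon/\rho<|s|<|t|/2$, expand the kernel in powers $(s/t)^l$. Integration produces the denominator $\mu-\nu+l+1$. The two limits give the pairs $(\mu+\gamma,\nu)$ and $(\mu+\gamma,\mu+l+1)$.

3. On $2|t|<|s|<\rho$, expand in powers $(t/s)^l$. The denominator is $\mu-\nu+\gamma-l$, and the pairs are $(\mu+\gamma,\nu)$ and $(\nu+l,\nu)$.

By the same expansions, the regions $|s|<\varepsilon/\rho$ and $|s|>\rho$ contribute the pairs $(\mu+\gamma,\mu+l+1)$ and $(\nu+l,\nu)$, respectively. All these pairs are admissible.

Every denominator is either a positive integer or lies in $j\gamma+\mathbb Z$ for one of finitely many $j\ge1$. Since $\gamma$ is irrational, the denominators are bounded away from zero. So no logarithm occurs. The sums over $l$ converge geometrically, and the new series converges with radius $\rho'$.

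For $|t|\ge\rho'$, integrate the second representation of $f$ termwise over $|s|\ge\rho'/2$, and treat the rest as in item 2. For $|t|\le\varepsilon/\rho'$, use the third representation and scaling on $|s|\le2\varepsilon/\rho'$, and treat the rest as in item 3. This gives the other two representations.

For the kernel $1$ the computation is the same, with $l=0$ only. The denominator is $\mu-\nu+1\neq0$, and the pairs are $(\mu+1,\nu)$, $(\mu+1,\mu+1)$ and $(\nu,\nu)$, which are admissible.

Finally, for small $\rho$ each $t_i$ lies in the second or the third region. □
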